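# Near-Minimal Joint Entropy and Congruence-Preserving Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Wang, Wu and Cai showed that a minimum-entropy coupling of two distributions on $n$ points fits into a triangle of $n(n+1)/2$ cells after suitable permutations of its rows and columns. We ask how small a fixed set of cells can be when the marginals are simply sorted. If no loss of entropy is allowed, all $n^2$ cells are needed. If a loss of $\varepsilon$ bits is allowed, with $2/n\le\varepsilon\le1/2$, then order $(n/\varepsilon)\log(\varepsilon n)$ cells are necessary, and this bound is attained up to a factor $O(\log^3(1/\varepsilon))$. The construction is explicit: the two ranks are congruent modulo a power of two that grows with the smaller rank. For a fixed number $m$ of sorted marginals and a fixed loss $\varepsilon\in(0,1/2]$, the least number of cells has order $n\log^{m-1}n$.

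**Keywords and phrases:** Shannon entropy, Minimum-entropy coupling, Order-preserving coupling, Sparse support, Bin packing.

**Mathematics Subject Classification (2020):** 94A17, 60E15, 90C27.

## 1. Introduction and statement of the results

Shannon [14] measured the uncertainty of a discrete random variable $X$ with distribution $\mathbf p$ by its entropy
$$H(X)=H(\mathbf p)=-\sum_i p_i\log p_i .$$
Throughout, $\log$ has base 2 and $[n]=\{1,\dots,n\}$. A *coupling* of distributions $\mathbf p^1,\dots,\mathbf p^m$ on $[n]$ is a distribution $P$ on $[n]^m$ with these marginals. The independent coupling has the largest entropy. We are concerned with the smallest,
$$H_{\min}=\min\{H(P):P\text{ is a coupling of }\mathbf p^1,\dots,\mathbf p^m\}.\tag{1.1}$$
For two variables, solving (1.1) is the same as maximizing their mutual information.

One line of work estimates the value (1.1), whose exact computation is NP-hard [10]. For $m=2$, Cicalese, Gargano and Vaccaro [4] came within one bit, and Compton et al. [6] within about $0.53$ bits. Li [11] came within two bits for every $m$. Approximation schemes were given by Compton [5] for fixed $m$ and by Wang [15] for arbitrary $m$. All these algorithms choose their cells after reading the marginals.

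A second line of work looks for structure in the optimum. Ma, Wang, Wu and Cai [12, Theorem 1.4] proved that for $m=2$ every minimizer is *order-preserving*: its rows and columns can be permuted so that $\mathbb P(X\le Y)=1$. Its support is also a forest in the bipartite graph of rows and columns [6, 13].

In [12] the triangular form is proposed as a simplification of (1.1). However, the triangle keeps half of the cells, and the permutations are read off from the unknown optimum. The goal of this paper is to find how far the theorem can be improved in these two respects.

As in [12], let $\bar{\mathcal P}_n$ be the set of distributions on $[n]$ with $p_1\ge\dots\ge p_n\ge0$. Thus each atom is labelled by its rank.

**Definition 1.1.** Let $m,n\ge2$ and $\varepsilon\ge0$. A set $S\subseteq[n]^m$ is *$\varepsilon$-sufficient* if any $\mathbf p^1,\dots,\mathbf p^m\in\bar{\mathcal P}_n$ have a coupling supported in $S$ with entropy at most $H_{\min}+\varepsilon$. Let $N_m(n,\varepsilon)$ be the least size of such a set.

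Define $N_m^*(n,\varepsilon)$ in the same way, except that the support need only lie in $S$ after a permutation of each of the $m$ alphabets. These permutations may depend on all the marginals.

The theorem of [12] gives $N_2^*(n,0)\le n(n+1)/2$. Without the permutations, no cell at all can be removed.

**Proposition 1.2.** *For all $m,n\ge2$, $N_m(n,0)=n^m$.*

*Proof.* Fix a cell $(i_1,\dots,i_m)$. By symmetry, assume that $i_1=k$ is its largest coordinate. Let $p^1_t$ be proportional to $3^{-t}$ for $t\le k$ and zero for $t>k$. Obtain $\mathbf p^j$ from $\mathbf p^1$ by moving the mass at $k$ to $i_j$. It remains nonincreasing.

Here $H_{\min}=H(\mathbf p^1)$, so in an optimal coupling each $X_j$ is a function of $X_1$. The subset sums of $p^1_1,\dots,p^1_k$ are distinct, so this function is determined by $\mathbf p^j$. It sends $k$ to $i_j$, and hence the given cell has positive mass. ∎

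Once a small loss is allowed, the inequality $X\le Y$ can be replaced by a much more restrictive condition that involves no permutations.

**Definition 1.3.** Let $K\ge16$ be a power of two. Divide the positive integers into *levels*
$$L_1=[1,2K),\qquad L_s=[Ks,2Ks)\quad(s=2,4,8,\dots),$$
and write $s(i)=s$ for $i\in L_s$. Put
$$S_K=\big\{(i_1,\dots,i_m)\in[n]^m:\ i_j\equiv i_k \pmod{\min\{s(i_j),s(i_k)\}}\ \text{ for all } j,k\big\}.$$
A coupling supported in $S_K$ is called *congruence-preserving* with parameter $K$.

Suppose $K\le n$, and fix the position and value of a largest coordinate of a cell of $S_K$. Each other coordinate has fewer than $2K$ possible values in $L_1$, and at most $K$ in each of the $\lfloor\log(n/K)\rfloor$ further levels that meet $[n]$. Hence
$$|S_K|\le mn\big(K\log(4n/K)\big)^{m-1}.\tag{1.2}$$

Our main results are the next two theorems. The first bounds the cost of the congruences independently of $n$. The second shows that no other set of cells does much better.

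**Theorem 1.4.** *There is an absolute constant $C$ with the following property. For all $m,n\ge2$ and every power of two $K\ge16$, any $\mathbf p^1,\dots,\mathbf p^m\in\bar{\mathcal P}_n$ have a coupling $Q$ supported in $S_K$ with*
$$H(Q)\le H_{\min}+Cm\,\frac{\log^3K}{K}.\tag{1.3}$$

**Theorem 1.5.** *For each $m\ge2$ there are $c_m,C_m>0$ such that, whenever $2/n\le\varepsilon\le1/2$,*
$$c_m\,n\left(\frac{\log(\varepsilon n)}{\varepsilon^{m-1}}+\log^{m-1}n\right)\le N_m(n,\varepsilon)\le C_m\,n\left(\frac{\log(\varepsilon n)\log^3(1/\varepsilon)}{\varepsilon}\right)^{m-1}.\tag{1.4}$$
*In particular, in this range,*
$$c_2\,\frac n\varepsilon\log(\varepsilon n)\le N_2(n,\varepsilon)\le C_2\,\frac n\varepsilon\log(\varepsilon n)\log^3\frac1\varepsilon .\tag{1.5}$$
*For fixed $m$, fixed $\varepsilon\in(0,1/2]$ and fixed $\alpha\in(0,1)$, as $n\to\infty$,*
$$N_m(n,\varepsilon)=\Theta(n\log^{m-1}n),\qquad N_m(n,n^{-\alpha})=n^{1+(m-1)\alpha+o(1)}.$$

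**Remark 1.1.** The proof of [12, Proposition 1.3] gives one explicit arrangement in which a triangular coupling always exists, with the first marginal decreasing and the second increasing. In sorted labels this is the set $\{i+j\le n+1\}$.

That set can lose $1/3$ bit for every even $n$. Let both marginals have $n/2$ atoms of mass $4/(3n)$ and $n/2$ atoms of mass $2/(3n)$. The light rows, of total mass $1/3$, meet only heavy columns, so $H(X\mid Y)\ge1/3$. In contrast, for large $n$ and $n/64<K\le n/32$, the set $S_K$ has fewer cells than the triangle and loses only $O(n^{-1}\log^3n)$ bits.

For comparison, we record what happens when the permutations of [12] are kept. Two marginals then need far fewer cells than the triangle, even with no loss. For three or more marginals, a set of nearly linear size must still lose entropy.

**Theorem 1.6.** *Let $n\ge2$.*

1. *If $K\ge\max\{16,\,4\log(2n)+2\}$ is a power of two, then every minimum-entropy coupling of two distributions on $[n]$ is supported in $S_K$ after permuting its rows and columns. For every $\varepsilon\ge0$,*
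$$n\ln n\le N_2^*(n,\varepsilon)\le N_2^*(n,0)=O(n\log^2n).$$
2. *For $m\ge3$, $\ N_m^*(n,0)\ge\big(\tfrac12\lfloor n/\log n\rfloor\big)^{m-1}$.*

Thus, for two marginals and a fixed positive loss, sorted labels need only a constant factor more cells than the best permutations. The constant depends on the loss.

**Remark 1.2.** Several ideas in the proofs come from earlier work.

- A coupling is viewed as one list of masses packed into every marginal, as in [5, 11, 15]. In [15] such packings are rounded by linear programming.
- Flattening a monotone distribution on intervals of geometrically growing length is due to Birgé [2].
- Lemmas 2.2 and 2.3 adapt the rounding of Karmarkar and Karp [9], in the discrepancy form given by Eisenbrand, Pálvölgyi and Rothvoß [7].
- Theorem 1.6(1) applies standard arguments for universal graphs: the degree count of Chung and Graham [3] and coloured bisection [1]. The sharp constant for universal graphs of uncoloured trees was found by He, Salia and Tompkins [8]. Their Lemma 5 also routes monotone weights using residues modulo powers of two, towards a uniform target and with no entropy objective.

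The main new step is Theorem 3.1, which turns the rounded packings into an exact coupling that obeys the congruences at all scales. We know of no earlier bounds on $N_m(n,\varepsilon)$.

**Remark 1.3.** We do not know whether the factor $\log^3(1/\varepsilon)$ in (1.5) can be removed. For $m\ge3$ and $\varepsilon\to0$, the two sides of (1.4) can also differ by powers of $\log n$. The lower bound in (1.4) applies to sorted labels and to any fixed rearrangement of them. We do not claim it for labellings that use the values of the masses as well as their ranks.

## 2. Rounding lemmas

All sequences below are nonnegative and have finitely many nonzero terms. We write $x(I)=\sum_{t\in I}x_t$ and $x(\ge\tau)=\sum_{t\ge\tau}x_t$. The letter $C$ denotes absolute constants, which may change from line to line.

We begin with the fact that a monotone sequence is spread almost evenly over residue classes.

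**Lemma 2.1.** *Let $x$ be nonincreasing, and let $I=\{t\ge\tau:t\equiv b\pmod s\}$. Then*
$$\frac{x(\ge\tau)}s-x_\tau\le\frac{x(\ge\tau+s)}s\le x(I)\le\frac{x(\ge\tau)}s+x_\tau .$$

*Proof.* The first inequality follows from monotonicity. For the second, bound each $x_t$ with $t\in I$ below by the average of $x_t,\dots,x_{t+s-1}$. For the third, bound the first term of $x(I)$ by $x_\tau$, and each later term by the average of the $s$ terms of $x$ preceding it. ∎

The next lemma chooses one representative from each of $M$ families of measures. Its error does not depend on the size of the families.

**Lemma 2.2.** *Let $\mu_{B,k}$, for $B\in[M]$ and $k\in[s]$, be finitely supported nonnegative measures on $\mathbb R$, each of mass at most $a$. There are indices $k(B)$ such that the signed measure*
$$\Delta=\sum_B\mu_{B,k(B)}-\frac1s\sum_{B,k}\mu_{B,k}$$
*satisfies $|\Delta((z,\infty))|\le Ca\log(2M)$ for every $z$.*

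*Proof.* We maintain weights $\gamma_{B,k}\ge0$ with $\sum_k\gamma_{B,k}=1$, starting from $\gamma_{B,k}=1/s$. Call $B$ *undecided* if at least two of its weights are positive. Suppose there are $f$ undecided indices, with $F$ positive weights between them. Then $f\le\min\{M,F/2\}$. Put
$$\nu=\sum_{B\text{ undecided}}\ \sum_k\gamma_{B,k}\,\mu_{B,k},$$
a measure of mass at most $fa$.

Suppose $F\ge8$, and let $h=\lfloor F/8\rfloor$. By taking quantiles, divide $\mathbb R$ into at most $h$ points and at most $h+1$ open intervals, each interval having $\nu$-mass at most $fa/(h+1)\le8fa/F$.

Consider all nonnegative choices of the $F$ weights that preserve the $f$ sums $\sum_k\gamma_{B,k}$ and the $\nu$-mass of each piece. They form a nonempty polytope. Move to one of its vertices. The number of these weights that remain positive is at most the number of equations, which is at most
$$f+2h+1\le 3F/4+1\le7F/8 .$$

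A half-line $(z,\infty)$ consists of whole pieces and a part of at most one interval. Its mass therefore changes by at most
$$8fa/F\le 8a\min\{M/F,\,1/2\}.$$

Repeat this step while $F\ge8$. Since $F$ decreases geometrically, the steps with $F\ge2M$ contribute at most $32a$ in total. There are at most $\log_{8/7}(2M)$ other steps, and each contributes at most $4a$. When $F<8$, at most three indices are undecided. Deciding them arbitrarily contributes at most $3a$. ∎

Now suppose that a list of items exactly fills $s$ copies of a family of bins. We show that every $s$-th item, shrunk if necessary, nearly fills one copy.

**Lemma 2.3.** *Let $a>0$ and $c_1,\dots,c_M\in[0,a]$. Suppose that the positive terms of $x_1\ge x_2\ge\cdots$ are divided into groups $G_{B,k}$, for $B\in[M]$ and $k\in[s]$, where $G_{B,k}$ has sum $c_B$. Then there are numbers $y_r\in[0,x_{sr}]$ and indices $B(r)\in[M]$, for $r\ge1$, such that*
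$$\sum_{r:B(r)=B}y_r\le c_B\quad(B\in[M]),\qquad \sum_ry_r\ge\sum_Bc_B-Ca\log^2(2M).\tag{2.1}$$

*Proof.* Let $\mu_{B,k}$ place mass $\xi$ at the point $\xi$ for each item $\xi$ of $G_{B,k}$. Choose $k(B)$ by Lemma 2.2. Then $D(z)=\Delta((z,\infty))$ satisfies $|D(z)|\le E:=Ca\log(2M)$.

List the items of the chosen groups as $x'_1\ge x'_2\ge\cdots$, followed by zeros. The items of $G_{B,k(B)}$ are regarded as lying in bin $B$, which has capacity $c_B$. Let $A(z)$ and $A'(z)$ count the terms of $x$ and $x'$ that exceed $z$. For $z>0$,
$$A'(z)-\frac{A(z)}s=\int_{(z,\infty)}\frac{d\Delta(\xi)}{\xi}=\frac{D(z)}z-\int_z^\infty\frac{D(\xi)}{\xi^2}\,d\xi ,$$
which has absolute value at most $2E/z$. Now $x_{sr}>z$ exactly when $r\le A(z)/s$, and $x'_r>z$ exactly when $r\le A'(z)$. Therefore
$$\#\{r:x'_r\le z<x_{sr}\}\le2E/z.\tag{2.2}$$

Put $\theta=a/M$. For each $r$ with $x_{sr}>\theta$, set $y_r=\min\{x_{sr},x'_r\}$ and place it in the bin of $x'_r$, or anywhere if $x'_r=0$. No capacity is exceeded. The mass lost is
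$$\int_0^a\#\{r:x_{sr}>\theta,\ x'_r\le z<x_{sr}\}\,dz\le\int_0^a\frac{2E\,dz}{\max\{z,\theta\}}=2E(1+\ln M).$$
For $z<\theta$ we have used (2.2) at $\theta$.

Take the remaining terms $x_{sr}\le\theta$ one at a time. If some bin has room, set $y_r=x_{sr}$ and place it there. Otherwise set $y_r=0$.

If a term fails to fit, then every bin has less than $\theta$ free space, and $\sum y_r\ge\sum c_B-a$. If all terms fit, then
$$\sum_ry_r\ge\sum_rx_{sr}-2E(1+\ln M)\ge\sum_Bc_B-a-2E(1+\ln M),$$
by Lemma 2.1 with $\tau=1$. In both cases (2.1) holds. ∎

## 3. Proof of Theorem 1.4

We treat each marginal separately, coupling it to the *rank of a cell* in an optimal coupling. The following theorem does this.

**Theorem 3.1.** *Let $K\ge16$ be a power of two. Let $w$ and $p$ be nonincreasing, finitely supported probability sequences, and suppose that $p_i=\sum_{t:\varphi(t)=i}w_t$ for some map $\varphi$ on the support of $w$. Then there are random variables $W\sim w$ and $X\sim p$ with*
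$$X\equiv W\pmod{s(X)},\qquad H(X\mid W)\le C\,\frac{\log^3K}{K}.$$

*Proof.* Call the indices in the support of $w$ *items*, and the indices of $p$ *atoms*. Divide $L_1$ into single points, and each $L_s$ with $s\ge2$ into $K$ intervals of $s$ consecutive integers. These sets are called *blocks*. Sums over $s$ run through powers of two.

**Step 1: rounding each level.** Fix $s\ge2$ with $p_{Ks}>0$. For a block $B\subseteq L_s$, let $c_B=\min_{i\in B}p_i$. Multiply the mass of each item $t$ with $\varphi(t)=i\in B$ by $c_B/p_i\le1$. List the scaled masses for this level as $x_1\ge x_2\ge\cdots$. When grouped by atoms, they satisfy the hypothesis of Lemma 2.3 with $M=K$ and $a=p_{Ks}$.

Take the resulting $y_r$ and $B(r)$. Whenever $y_r>0$, put $v_t=y_r$ for the $s$ items in positions $s(r-1)+1,\dots,sr$ of the list. We call these $s$ equal numbers a *run* attached to $B(r)$. Put $v_t=0$ for the other items with $\varphi(t)\in L_s$, and set
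$$\lambda_i=\sum_{r:B(r)=B}y_r\qquad(i\in B).$$

For $\varphi(t)\in L_1$, let $v_t=w_t$ be a run of length one attached to $\{\varphi(t)\}$. Let $\lambda_i=p_i$ on $L_1$. All remaining $v_t$ and $\lambda_i$ are zero.

By construction, $v_t\le w_t$ and $\lambda_i\le p_i$, and $\lambda$ is constant on each block. Moreover, each level loses the same mass from its atoms as from its items:
$$\delta_s:=\sum_{i\in L_s}(p_i-\lambda_i)=\sum_{t:\varphi(t)\in L_s}(w_t-v_t).\tag{3.1}$$

We have $\delta_1=0$. For $s\ge2$, the oscillations of $p$ on the blocks of $L_s$ add up to at most $p_{Ks}$. So replacing $p_i$ by $c_B$ loses at most $sp_{Ks}$, and (2.1) gives $\delta_s\le Csp_{Ks}\log^2K$. Since $sp_{Ks}\le\frac2K\,p\big((Ks/2,Ks]\big)$ and these intervals are disjoint,
$$\delta:=\sum_s\delta_s\le C\,\frac{\log^2K}{K}.\tag{3.2}$$

**Step 2: a deterministic partial coupling.** Rearrange $v$ as $u_1\ge u_2\ge\cdots$, breaking ties so that each run occupies consecutive positions. Since $w$ is nonincreasing and $v\le w$,
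$$u_t\le w_t\quad\text{and}\quad u(\ge\tau)\le v(\ge\tau)\qquad\text{for all }t,\tau.\tag{3.3}$$

If position $t$ lies in a run attached to $B$, let $f(t)$ be the element of $B$ congruent to $t$ modulo $|B|$. The run occupies $|B|$ consecutive positions, so $f$ maps it bijectively onto $B$. Hence
$$f(t)\equiv t\pmod{s(f(t))},\qquad\sum_{t:f(t)=i}u_t=\lambda_i.\tag{3.4}$$

Put $\eta=12/K<1$, and place mass $(1-\eta)u_t$ on $(t,f(t))$. The marginals that remain to be coupled are
$$w'=\eta w+(1-\eta)(w-u),\qquad p'=\eta p+(1-\eta)(p-\lambda).$$
Both are nonnegative and have total mass $\rho=\eta+(1-\eta)\delta$.

**Step 3: coupling the remainder.** For $s\ge2$ and a residue $b$ modulo $s$, put
$$I_{s,b}=\{i\ge Ks:\ i\equiv b\!\!\pmod s\},\qquad T_{s,b}=\{t:\ w_t\le p_{Ks/2},\ t\equiv b\!\!\pmod s\}.$$
We claim that
$$p'(I_{s,b})\le w'(T_{s,b}).\tag{3.5}$$

First we compare $p-\lambda$ with $w-u$. Let $\tau$ be the least index with $w_\tau\le p_{Ks}$. Every item with $\varphi(t)\ge Ks$ has $t\ge\tau$. By (3.1) and (3.3),
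$$(p-\lambda)(\ge Ks)\le(w-v)(\ge\tau)\le(w-u)(\ge\tau).$$
The blocks in $[Ks,\infty)$ have lengths divisible by $s$, so $\lambda(I_{s,b})=\lambda(\ge Ks)/s$. Apply Lemma 2.1 to $p$ starting at $Ks$, and to $w$ and $u$ starting at $\tau$. Each of the three errors is at most $p_{Ks}$. Since $w-u\ge0$ and $T_{s,b}$ contains every $t\ge\tau$ congruent to $b$, we obtain
$$(p-\lambda)(I_{s,b})\le(w-u)(T_{s,b})+3p_{Ks}.\tag{3.6}$$

Next we compare $p$ with $w$. Let $\tau'$ be the least index with $w_{\tau'}\le p_{Ks/2}$. Every item with $\varphi(t)\ge Ks/2$ has $t\ge\tau'$. At most $s$ atoms contain an item from $[\tau',\tau'+s)$. The other atoms $i\ge Ks/2$ consist of items $t\ge\tau'+s$, and by monotonicity their total mass is at least $p(\ge Ks/2+s)$. Using Lemma 2.1 in the first and last inequalities,
$$\begin{aligned}
w(T_{s,b})&\ge\frac{w(\ge\tau'+s)}s\ge\frac{p(\ge Ks/2+s)}s\\
&\ge\frac{p(\ge Ks)}s+\Big(\frac K2-1\Big)p_{Ks}\ge p(I_{s,b})+\Big(\frac K2-2\Big)p_{Ks}.
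\end{aligned}\tag{3.7}$$
Since $\eta(K/2-2)\ge3$, inequalities (3.6) and (3.7) imply (3.5).

Call a pair $(t,i)$ *admissible* if $i\in L_1$, or if $i\in L_s$ with $s\ge2$ and $t\in T_{s,\,i\bmod s}$. Regard $w'$ as supply and $p'$ as demand. Serve the atoms in decreasing order of their indices, using admissible pairs only.

Suppose we have reached $i\in L_s$, where $s\ge2$ and $i\equiv b\pmod s$. Any supply already taken from $T_{s,b}$ went to an atom $i'>i$. As $s$ divides $s(i')$, that atom lies in $I_{s,b}$. So by (3.5), enough supply remains in $T_{s,b}$ to serve $i$. At the end, the atoms of $L_1$ take all the remaining supply.

Thus there is a nonnegative matrix $R$ with marginals $w',p'$ that is supported on admissible pairs. Choose $R$ to be an extreme point of the polytope of such matrices. Its support is a forest, because mass could be shifted around a cycle in either direction.

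**Step 4: the entropy.** Let $(W,X)$ have the law obtained by adding $R$ to the partial coupling of Step 2. Its marginals are $w$ and $p$. By (3.4) and admissibility, $X\equiv W\pmod{s(X)}$.

Root each tree of the support of $R$, and let $d_t$ be the number of children of the item $t$. Row $t$ of $R$ then has at most $1+d_t$ positive entries. Each atom has at most one parent, and the parent $t$ of an atom in $L_s$, $s\ge2$, has $w'_t\le w_t\le p_{Ks/2}$. Consequently
$$\sum_tw'_td_t\le2K+\sum_{s\ge2}Ks\,p_{Ks/2}\le2K+4\sum_{s\ge2}p\big((Ks/4,Ks/2]\big)\le2K+4.$$

Let $J$ indicate that $(W,X)$ was drawn from the part $R$, so that $\mathbb P(J=1)=\rho$. When $J=0$, $X$ is a function of $W$. By Jensen's inequality and $\rho\ge12/K$,
$$\begin{aligned}
H(X\mid W)&\le H(J)+\sum_tw'_t\log(1+d_t)\\
&\le\rho\log\frac e\rho+\rho\log\Big(1+\frac{2K+4}\rho\Big)\le3\rho\log K .
\end{aligned}$$
Finally, $\rho\le C(\log^2K)/K$ by (3.2). ∎

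*Proof of Theorem 1.4.* List the positive entries of an optimal coupling as $w_1\ge w_2\ge\cdots$. Taking the $j$-th coordinate of each cell maps $w$ to $\mathbf p^j$, so Theorem 3.1 applies to every marginal.

Draw $W\sim w$. Given $W$, draw $X_1,\dots,X_m$ independently from the conditional laws provided by Theorem 3.1. Each $X_j$ is congruent to $W$ modulo $s(X_j)$. These moduli are powers of two, so $(X_1,\dots,X_m)\in S_K$. Moreover,
$$H(X_1,\dots,X_m)\le H(W)+\sum_{j=1}^mH(X_j\mid W)\le H_{\min}+Cm\,\frac{\log^3K}K .\qquad∎$$

## 4. Proofs of Theorems 1.5 and 1.6

For the lower bound in Theorem 1.5, we find many disjoint boxes, each of which must contain order $n$ cells.

**Lemma 4.1.** *Let $S\subseteq[n]^m$ be $\varepsilon$-sufficient. Then*
$$|S|\ge\frac n2\left(\frac{\log n}{\log(2m)}\right)^{m-1}.\tag{4.1}$$
*If $k$ is an integer with $1\le k\le n/4$ and $\varepsilon\le1/(10mk)$, then also*
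$$|S|\ge\frac n8\,k^{m-1}\log\frac n{4k}.\tag{4.2}$$

*Proof.* Let $\mathbf p^1$ be uniform on $[n]$. For $j\ge2$, let $\mathbf p^j$ be uniform on $[n_j]$, where $n_j\le n$ belongs to $\{1,2m,(2m)^2,\dots\}$. By the union bound, every coupling gives mass at least $1/2$ to the box
$$[n]\times\prod_{j=2}^m\big(n_j/(2m),\,n_j\big].$$
Each cell has mass at most $1/n$, so this box contains at least $n/2$ cells of $S$. Different choices of $(n_2,\dots,n_m)$ give disjoint boxes, and (4.1) follows.

For (4.2), put $\beta=1/(4k+1)$, and let $d$ be the power of two in $(n/4,n/2]$. Choose $g\in\{1,2,4,\dots\}$ with $g\le n/(4k)$, and choose integers $a_2,\dots,a_m\in[k,2k)$.

Let $\mathbf p^1$ consist of $2kg$ *heavy* atoms of mass $2\beta/g$, followed by $d$ *light* atoms of mass $\beta/d$. There are at most $n$ atoms, and their total mass is one. For $j\ge2$, obtain $\mathbf p^j$ from $\mathbf p^1$ as follows.

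- Merge $(2k-a_j)g$ disjoint pairs of heavy atoms. This leaves $a_jg$ atoms of mass at least $2\beta/g$.
- Merge the light atoms into $g$ atoms of mass $\beta/g$. This is possible because $g$ divides $d$.

After sorting, the latter $g$ atoms occupy the ranks
$$B_j=\big(a_jg,\,(a_j+1)g\big]\subseteq(kg,2kg].$$

Every $\mathbf p^j$ is an image of $\mathbf p^1$, so $H_{\min}=H(\mathbf p^1)$. Hence $S$ supports a coupling with $H(X_j\mid X_1)\le\varepsilon$ for every $j$.

If $x$ is heavy and $y\in B_j$, then $\mathbb P(X_j=y\mid X_1=x)\le1/2$. Such pairs contribute at least one bit per unit of mass to $H(X_j\mid X_1)$. The events $\{X_1\text{ is light}\}$ and $\{X_j\in B_j\}$ both have probability $\beta$, and therefore
$$\mathbb P(X_1\text{ is light},\ X_j\notin B_j)=\mathbb P(X_1\text{ is heavy},\ X_j\in B_j)\le\varepsilon .$$

It follows that, with probability at least $\beta-(m-1)\varepsilon\ge\beta/2$, the atom $X_1$ is light and $X_j\in B_j$ for all $j\ge2$. A cell with a light first coordinate has mass at most $\beta/d$. So the box $[n]\times B_2\times\dots\times B_m$ contains at least $d/2>n/8$ cells of $S$.

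These boxes are disjoint for different choices of $(g,a_2,\dots,a_m)$, and there are at least $k^{m-1}\log(n/(4k))$ choices. This proves (4.2). ∎

*Proof of Theorem 1.5.* The second term of the lower bound in (1.4) comes from (4.1). If $\varepsilon>1/(10m)$, the first term is at most $(10m)^{m-1}$ times the second. Otherwise, apply (4.2) with $k=\lfloor1/(10m\varepsilon)\rfloor$. Here $k\ge1/(20m\varepsilon)$ and $n/(4k)\ge\varepsilon n\ge2$, which gives the first term.

For the upper bound, take the least power of two $K\ge\max\{16,4/\varepsilon\}$ for which the error in (1.3) is at most $\varepsilon$. Then $S_K$ is $\varepsilon$-sufficient and $K=O_m(\varepsilon^{-1}\log^3(1/\varepsilon))$. If $K\le n$, use (1.2) together with $4n/K\le\varepsilon n$. If $K>n$, use $|S_K|\le nK^{m-1}$ together with $\log(\varepsilon n)\ge1$.

The remaining assertions follow from (1.4). ∎

*Proof of Theorem 1.6(1).* For the lower bound, take marginals that are uniform on $k$ rows and on $n$ columns. In any coupling, each of the $k$ rows has at least $n/k$ positive entries. Whatever permutations are used, the $k$-th fullest row of the given set must therefore have at least $n/k$ cells. Summing over $k\in[n]$ gives at least $n\ln n$ cells.

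By strict concavity, a minimum-entropy coupling is an extreme point of the set of couplings, so its support is a forest. It suffices to embed every forest with $n$ rows and $n$ columns into $S_K$. The bound $O(n\log^2n)$ then follows by taking the least permitted $K$ and using (1.2), or $|S_K|\le nK$ when $K>n$.

We use the following ordering. The vertices of a forest of order $h$ can be listed so that the edges leaving any initial segment are covered by at most $\log h$ vertices. To see this, list the components consecutively. In each component, start with a vertex whose removal leaves components of at most half the size, and list those recursively.

For $s=1,2,4,\dots$, put
$$V_{s,b}=\{i\in[n]:s(i)\ge s,\ i\equiv b\!\!\pmod s\}.$$
We show, by downward induction on $s$, that every forest with $v=|V_{s,b}|$ rows and $v$ columns embeds into $S_K\cap(V_{s,b}\times V_{s,b})$. The case $s=1$ is the required statement.

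Write $V_{s,b}=A\cup V_{2s,b}\cup V_{2s,b+s}$, where $A=V_{s,b}\cap L_s$. Every cell of $V_{s,b}\times V_{s,b}$ with a coordinate in $A$ belongs to $S_K$. If $V_{s,b}=A$, we are done. Otherwise $|A|\ge K$, and the sizes $v_0,v_1$ of the other two sets differ by at most one. Hence $v_0,v_1\le(v-K+1)/2$.

List the $2v$ vertices of the forest as above. The first $v$ and the last $v$ vertices together contain $v$ rows. By sliding a window of length $v$, we find one that contains $\lfloor v/2\rfloor$ or $\lceil v/2\rceil$ rows. Deleting at most $2\log(2n)$ vertices removes all edges between this window and its complement. Each side retains at least
$$\frac{v-1}2-2\log(2n)\ge\frac{v-K+1}2$$
rows, and the same bound holds for its columns.

From the retained vertices, choose $v_0$ rows and $v_0$ columns inside the window, and $v_1$ of each outside it. Embed the two induced forests using $V_{2s,b}$ and $V_{2s,b+s}$, by induction. Give the remaining $|A|$ rows and $|A|$ columns the labels in $A$. This completes the embedding. ∎

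*Proof of Theorem 1.6(2).* Let $S$ be a set attaining $N_m^*(n,0)$, and put $k=\lfloor n/\log n\rfloor$. Let $X$ have probabilities proportional to $3^{-t}$ on $[n]$. For arbitrary maps $\varphi_2,\dots,\varphi_m:[n]\to[k]$, take as marginals the laws of $X,\varphi_2(X),\dots,\varphi_m(X)$. We need not sort them, since permutations are allowed.

As in Proposition 1.2, the law of $(X,\varphi_2(X),\dots,\varphi_m(X))$ is the only optimal coupling. So there are a permutation $\sigma_1$ of $[n]$ and injections $\sigma_j:[k]\to[n]$, for $j\ge2$, such that
$$\big(\sigma_1(t),\sigma_2(\varphi_2(t)),\dots,\sigma_m(\varphi_m(t))\big)\in S\qquad(t=1,\dots,n).$$
This ordered list of $n$ cells, together with $\sigma_2,\dots,\sigma_m$, determines the maps $\varphi_j$. Therefore
$$k^{(m-1)n}\le|S|^n\,n^{(m-1)k}\le|S|^n\,2^{(m-1)n},$$
and $|S|\ge(k/2)^{m-1}$. ∎
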